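# Polynomial-delay enumeration of connected dense clusters in non-negative symmetric matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** Pairwise association data are often explored by listing all instance sets whose average association weight reaches a threshold θ. Reverse search does this with polynomial delay, but the sets it returns may consist of unrelated components. We ask what it costs to list only the connected ones in a symmetric matrix. If the weights are non-negative, we show that polynomial delay is possible for every threshold, even one given in the input. The algorithm stores its output and builds a cluster from up to two parents; its delay is a polynomial of very large degree. If negative weights are allowed and connectivity refers to the positive entries, the $N$ solutions can be listed in time $N^2$ times a polynomial. In that setting, the exponent 2 is optimal for every fixed θ ≤ 1/6 under the Strong Exponential Time Hypothesis. Moreover, for signed entries at most 1, polynomial delay is possible exactly for θ ≥ 1/2, under the minimum-weight clique hypothesis.

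**Keywords** Dense pattern enumeration · Connected pseudo-clique · Polynomial delay · Reverse search · Graph mining

## 1 Introduction

Dense clusters are a standard model for groups in association data. In a protein interaction network, for example, a set of proteins with a high average interaction weight is a candidate complex. An average does not ensure coherence, however: two unrelated complexes can pass the threshold together.

Georgii et al. (2011, Sect. 5.4) address part of this problem. For non-negative data, they prune their search by bounding the number of isolated instances in the ancestors of a cluster. They point out that the remaining clusters can still be disconnected, and they leave negative weights aside in that discussion. This suggests two questions. Can full connectivity be imposed without losing polynomial delay? Does the sign of the weights matter?

Filtering does not suffice. A matching of $n$ unit edges with $\theta=1/(2n-1)$ has $2^n-1$ dense sets without isolated instances, but only $3n$ connected sets. We obtain the following answers for symmetric matrices with entries at most 1. Here $N$ is the number of connected dense clusters, and poly denotes a polynomial in the input length.

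| Weights | Threshold | Complexity |
|---|---|---|
| non-negative | any θ > 0 | polynomial delay (Theorem 1) |
| signed | θ ≥ 1/2 | polynomial delay (Lemma 1, essentially known) |
| signed | any θ > 0 | time $N^2\cdot$poly (Theorem 2) |
| signed | fixed θ ≤ 1/6 | not in time $N^{2-\varepsilon}\cdot$poly, under SETH (Theorem 3) |
| signed | fixed θ < 1/2 | no polynomial delay, under the minimum-weight clique hypothesis (Theorem 3) |

The first row is the main result. To our knowledge, it is new even for unweighted graphs and fixed small θ.

After reviewing earlier work in Sect. 2, we explain in Sect. 3 why removing instances is not enough. Section 4 develops the algorithm, Sect. 5 treats negative weights, and Sect. 6 discusses limitations. The longer proofs are in the appendices.

## 2 Related work

Avis and Fukuda (1996) introduced reverse search and applied it to connected induced subgraphs. Uno (2007) used it to list dense subgraphs with polynomial delay, and this was extended to weighted graphs and tensors (Georgii et al. 2009, 2011). Thus, each of our two constraints is tractable on its own.

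Their combination has been studied mainly for high thresholds. For θ ≥ 1/2, a connected dense graph always has a vertex whose removal preserves both properties. This underlies the methods of Moser et al. (2009), Colak et al. (2010) and Komusiewicz et al. (2015). Moser et al. reach thresholds down to 1/3 by additionally merging patterns, which is the closest precursor of our use of two parents. Dos Santos et al. (2024) discuss the obstacle at 1/2 and use integer programming to find a largest connected solution below it. We know of no earlier output-polynomial bound for general thresholds.

Capelli and Strozecki (2017) separated polynomial delay from incremental polynomial time under the Exponential Time Hypothesis. They used a padded satisfiability problem and asked for lower bounds for natural problems. Theorems 2 and 3 give such a bound, under stronger hypotheses. Our reduction from satisfiability follows the variable-splitting idea of Williams (2005).

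## 3 Reverse search and connectivity

### 3.1 Problem definition

Let $W=(w_{ij})$ be a symmetric rational matrix on an instance set $V$, normalized so that $w_{ij}\le1$, and let $\theta>0$ be rational. Let $G$ be the graph of the pairs with $w_{ij}>0$. Connectivity of a set refers to the subgraph it induces. Distances are measured in the whole of $G$ unless stated otherwise. We write $w(X)$ for the total weight of the pairs inside $X$, and $w(X,Y)$ for the total weight between disjoint sets.

**Definition 1 (Solution)** A set $U$ is *dense* if $w(U)\ge\theta\binom{|U|}{2}$. A *solution* is a non-empty, connected, dense set.

In particular, single instances are solutions. Running times refer to a random access machine.

### 3.2 Limits of reduction maps

We first recall the argument for high thresholds, which tolerates negative weights.

**Lemma 1** *If $\theta\ge1/2$, every solution $U$ with $m\ge2$ instances contains a solution with $m-1$ instances.*

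*Proof* Deleting an instance of at most average weighted degree preserves density. This settles the case where $G[U]$ has no cut vertex. Otherwise, deleting a cut vertex leaves a component with at most $(m-1)/2$ instances. That component contains a non-cut vertex of $G[U]$. Its degree is at most $(m-1)/2$, hence at most the average. ∎

Removing the smallest admissible instance is then a reduction map, and reverse search has polynomial delay.

For lower thresholds, even a bounded number of deletions is insufficient. Join two unweighted cliques of size $h\ge8$ by a path with $h$ inner instances. Let θ be the density of the whole graph, which is about $2/9$. If deleting $1\le t\le h/2$ instances keeps the graph connected, they all belong to the cliques, and at least $t(3h/4-1/2)$ edges are lost. This exceeds $t$ times the average degree $(2h^2+2)/(3h)$, so the remainder is not dense.

## 4 Connected dense cluster enumeration

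We will assemble such clusters from two smaller solutions. The difficulty is to find the right pairs without testing all of them. Sections 4.1 and 4.2 apply to arbitrary weights. In the rest of this section, $W$ is non-negative.

### 4.1 Loss, surplus and allowance

Fix a solution $U$ with $m\ge2$ instances. For the analysis only, rescale $W$ and θ together so that $w(U)=m/2$; entries may then exceed 1. The average degree in $U$ is now 1, and $\theta\le1/(m-1)$.

For $X\subseteq U$, let $\deg(X)$ be the sum of its degrees in $U$. Its *loss* and *surplus* are
$$\ell(X)=w(X)+w(X,U\setminus X),\qquad \sigma(X)=\deg(X)-|X|=w(X)+\ell(X)-|X|.$$
The surplus is additive, and $\sigma(U)=0$. The *allowance* for $t$ deletions is
$$a(t)=\frac m2-\frac{1}{m-1}\binom{m-t}{2}=t-\frac{t(t-1)}{2(m-1)}.$$
Any set with $m-t$ instances and weight at least $m/2-a(t)$ is dense. Note that
$$a(t)\ge\frac{t+1}{2}\quad(1\le t<m),\qquad a(t)\ge\frac{3t}{4}\quad(1\le t\le m/2).\tag{1}$$

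### 4.2 Lobes and branches

**Definition 2 (Lobe, branch)** In a connected graph $H$, a *lobe* at a node $v$ is a component of $H-v$. Its complement is a *branch* with *head* $v$.

A branch is connected. It consists of its head and the remaining lobes at the head, possibly none.

We use the following standard consequences of the block decomposition. A lobe $L$ at $v$ meets exactly one block containing $v$. This block without $v$ is the *top* of $L$, and it is connected. Each node $y$ of the top is the head of a branch $B_y\subseteq L$, and these branches partition $L$. If $L'\subsetneq L$ is a lobe, then $L\setminus L'$ is connected and contains the node at which $L'$ is attached.

### 4.3 Reduction to two parents

Let $c=10^9$. For every two instances in the same component of $G$, possibly equal, fix a shortest path, called their *reference path*. Let $\mathrm{Ball}(Q,s)$ be the set of instances within distance $s$ of $Q$. A *part* of a set $T$ is a component of $G[T\setminus u]$, where $u$ is any set of at most two instances.

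**Definition 3 (Irreducible solution)** A solution $U$ with $|U|\ge2$ is *irreducible* if no solution $U'$ satisfies $|U'|<|U|$ and $|U\triangle U'|\le c$.

**Lemma 2** *For non-negative $W$, one can compute in polynomial time, from any $T\subseteq V$, a family $\mathcal X(T)$ such that the following holds. Every irreducible solution $U$ has a partition $U=A\cup D$, a set $v\subseteq A$ of one or two instances, and a set $X\subseteq D$ in $\mathcal X(D\cup v)$ with these properties:*

1. *$A$ and $D$ are connected, no edge joins $D$ to $A\setminus v$, and $D\cup v$ is a solution smaller than $U$.*
2. *$D\setminus X$ has at most two components. Some reference path has an interior $I$, possibly empty, that is disjoint from $U\setminus X$ and makes $(U\setminus X)\cup I$ a solution smaller than $U$.*
3. *$X$ lies in a set $\mathrm{Ball}(Q,s)$ at distance at least 2 from $A$. Here $|Q|\le c$, or $Q$ is a part of both $U\setminus X$ and $(D\cup v)\setminus X$.*

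The proof is given in Appendix A.

The two solutions in properties 1 and 2 are the parents of $U$. The idea is that a small stretch of $U$ with average degree 1 and little weight leaving it costs only about half of its allowance. If $G$ offers a shortcut around the stretch, we can delete it. Otherwise, everything behind it is far from $A$, so larger changes can be made there without touching $A$. This is where non-negativity is essential: adding a shortcut cannot reduce the weight.

### 4.4 Records

Property 3 lets both parents compute the same search key independently. For $Y\subseteq P\subseteq V$, let $\mathcal Z(Y,P)$ consist of the sets $Y\cup\mathrm{Ball}(Q,s)$, where $0\le s\le|V|$ and $Q$ has at most $c$ instances or is a part of $P$.

**Definition 4 (Records)** Let $T$ be a solution.

- *Inner records.* Choose $v\subset T$ with $1\le|v|\le2$, and put $D=T\setminus v$. Choose $X\in\mathcal X(T)$ and $Z\in\mathcal Z(D\setminus X,T\setminus X)$. If $D$ is connected and $D\subseteq Z$, then $(v,Z,D)$ is an inner record of $T$. Its *value* is $w(D)+w(D,v)$.
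- *Outer records.* Obtain $P$ from $T$ by removing the interior of a reference path. Choose $v\subseteq P$ with $1\le|v|\le2$, a union $Y$ of at most two components of $G[P\setminus v]$, and $Z\in\mathcal Z(Y,P)$. Put $A=P\setminus Y$. If $A$ is connected, $A\cap Z=\emptyset$, and no edge joins $Z$ to $A\setminus v$, then $(v,Z,A)$ is an outer record of $T$. Its *value* is $w(A)$.

An inner and an outer record *match* if they have the same key $(v,Z)$. Their *union* is $A\cup D$.

All records of a solution can be computed in polynomial time.

**Lemma 3** *For non-negative $W$, the following statements hold.*

1. *The union of matching records is connected. Its cardinality is $|A|+|D|$, and its weight is the sum of the two values.*
2. *Any set is the union of only polynomially many matching pairs.*
3. *Every irreducible solution is the union of matching records of two smaller solutions.*

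*Proof* The connected sets $A$ and $D\cup v$ intersect exactly in $v$. Since $D\subseteq Z$, all entries between $D$ and $A\setminus v$ are zero. This proves statement 1.

It also shows that $D$ is a component of $G[(A\cup D)\setminus v]$. So the union leaves polynomially many choices for $v$ and $D$, and these determine $A$. The set $Z$ must occur in an inner record of the particular solution $D\cup v$. This proves statement 2.

For statement 3, apply Lemma 2 and put $Z=(D\setminus X)\cup\mathrm{Ball}(Q,s)$. Then $(v,Z,D)$ is an inner record of $D\cup v$. Taking $P=U\setminus X$ and $Y=D\setminus X$ shows that $(v,Z,A)$ is an outer record of the other parent. ∎

### 4.5 Enumeration algorithm

Algorithm 1 keeps a dictionary of the solutions found so far. To *register* a solution means to add it to the dictionary and to a queue, unless it is already known.

**Algorithm 1** Connected dense cluster enumeration

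```
1: register all single instances
2: while the queue is not empty do
3:   remove a solution T from the queue
4:   register every solution U with |U △ T| ≤ c
5:   for each record of T that has not been stored do
6:     retrieve the stored matching records that give a dense union,
       registering each union as it is retrieved
7:     store the record
```

Records are kept in a balanced search tree, ordered by type, key, cardinality, value, and finally the set itself. For each cardinality of the partner, density of the union is a lower bound on the partner's value. Hence line 6 consists of at most $|V|$ range queries, and every pair they return yields a solution.

### 4.6 Complexity

**Theorem 1** *Given a non-negative symmetric matrix and any threshold $\theta>0$, the connected dense clusters can be enumerated with polynomial delay, using memory $N\cdot$poly.*

*Proof* Only solutions are registered. By induction on cardinality, all of them are: irreducible solutions in line 6, by Lemma 3, and the others in lines 1 and 4.

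There are $2^{O(|V|)}$ possible solutions and records, so each search tree operation takes polynomial time. Consider a moment at which $f$ solutions have been registered. At most $f$ solutions have been processed. By statement 2 of Lemma 3, at most $f\cdot$poly pairs have been retrieved. So the elapsed time is at most $fq$, for a fixed polynomial $q$ in the input length.

Now apply the usual buffering argument (Capelli and Strozecki 2017, Proposition 12). Output the $j$th registered solution after $jq$ steps, and flush the remaining ones on termination. The time bound ensures that each solution is available when it is due. ∎

## 5 Negative weights

### 5.1 A quadratic algorithm

With signed weights, two parents still suffice.

**Lemma 4** *For arbitrary weights, every solution with at least two instances is the union of two smaller solutions that share at most one instance.*

The proof is given in Appendix B.

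**Theorem 2** *For any symmetric matrix and any $\theta>0$, there is an enumeration of the connected dense clusters that produces the first $f$ in time $f^2\cdot$poly and terminates in time $N^2\cdot$poly.*

*Proof* Start from the single instances. Process the solutions in order of discovery, testing the union of each with all earlier ones. Lemma 4 gives completeness. As long as at most $f$ solutions are known, at most $f^2$ pairs have been tested. ∎

### 5.2 Lower bounds

The Strong Exponential Time Hypothesis (SETH) states that for every $\varepsilon>0$ there is a $k$ such that $k$-SAT on $n$ variables has no $O(2^{(1-\varepsilon)n})$-time algorithm. The minimum-weight clique hypothesis (see Abboud et al. 2014) states that, for $k\ge3$ and $\varepsilon>0$, a minimum-weight $k$-clique in an $n$-node graph cannot be found in time $O(n^{k-\varepsilon})$ for all polynomially bounded integer edge weights.

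**Theorem 3** *Fix a rational $\theta>0$ and consider symmetric matrices whose entries are at most 1 and may be negative.*

1. *If $\theta\le1/6$, no algorithm lists all solutions in time $N^{2-\varepsilon}\cdot$poly for any $\varepsilon>0$, unless SETH fails.*
2. *If $\theta<1/2$, there is no polynomial-delay algorithm, unless the minimum-weight clique hypothesis fails.*

The proof is given in Appendix C.

## 6 Discussion

Without connectivity, reverse search has polynomial delay regardless of signs. With connectivity, the threshold 1/2 is a computational boundary for signed data, under the stated hypothesis, whereas non-negative data admit polynomial delay at every threshold.

Theorem 1 is a complexity result. Its constants are not optimized, its exponent is far too large for practice, and we report no experiments. The algorithm of Theorem 2 is much simpler.

We leave open whether Theorem 1 holds with polynomial memory, and what the exact exponent is for signed data with $1/6<\theta<1/2$. Our lower bounds use negative entries of polynomial magnitude. Rectangular matrices and higher-order tensors are not covered, since instances of different dimensions have different allowances there.

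## Appendix A: Proof of Lemma 2

Let $U$ be irreducible and rescale as in Sect. 4.1. Since single instances are solutions, $m>c$.

### A.1 Contracting heavy edges

Put $\delta=1/250$. Scan the edges of $G[U]$ of weight at least δ in decreasing order of weight, breaking ties by index, and select a matching greedily. Contract its edges to obtain a connected graph $H$. Any two unmatched instances have weight less than δ between them.

Lobes and branches now refer to $H$. We identify them, and the nodes of $H$, with sets of instances, and $|\cdot|$ always counts instances. The *excess* of a lobe $L$ at $v$ is
$$e(L)=2\ell(L)-|L|=\sigma(L)+w(L,v).\tag{2}$$
For a branch $B$ with head $y$ and lobes $L_1,\dots,L_k$ at $y$, summing degrees gives
$$\sigma(B)=\sum_i e(L_i)+2w(y)+w(y,U\setminus B)-|y|.\tag{3}$$
Call a lobe *flat* if $e(L)\le\min(3,|L|/2)$.

**Claim** *If none of $L_1,\dots,L_k$ is flat, then $\sigma(B)>0$. If in addition $|B|\ge2$, then $\sigma(B)\ge\delta/2$.*

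Suppose $|B|\ge7$. The lobes then contain at least five instances, so their excesses sum to more than $5/2$. By (3), $\sigma(B)>1/2$.

Suppose $|B|\le6$. The set $U\setminus B$ is connected but, by irreducibility, not dense. Hence $\ell(B)>a(|B|)$. For $|B|=1$, this says $\sigma(B)>0$. For $|B|\ge2$, it gives
$$\sigma(B)>w(B)-\frac{15}{m-1}\ge w(B)-\frac\delta2 .$$
Either $B$ is a matched pair, or $w(B)\ge\ell(L_1)>1/2$ because $e(L_1)>0$. In both cases $w(B)\ge\delta$, which proves the claim.

### A.2 The partition

Flat lobes exist: if $y$ is a non-cut node of $H$, then $U\setminus y$ has excess $|y|-2w(y)\le2$. Let $D$ be a flat lobe of minimum cardinality, attached at $v$, and put $A=U\setminus D$.

The claim applies to the branches that partition $D$, so $\sigma(D)>0$. Thus the branch $A$ has negative surplus. By the claim, it contains another flat lobe at $v$, which is at least as large as $D$. Therefore $|D|\le m/2$. By (2),
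$$w(D\cup v)\ge\ell(D)>\frac{|D|}{2}\ge\frac1{m-1}\binom{|D|+2}{2}.$$
The last step holds because $|D|+3+2/|D|\le m/2+5\le m-1$. This proves property 1.

### A.3 Choosing a scale

For a lobe $L\subseteq D$, let $r(L)\ge1$ be its distance from $A$ in $G$. Call $L$ *good* if
$$e(L)\le\min\bigl(20\,r(L),\,|L|/2\bigr).$$
The lobe $D$ is good. Choose an inclusion-minimal good lobe $L$, and put $r=r(L)$.

Next, choose an inclusion-minimal lobe $M\subseteq L$ with $|L\setminus M|<10r$. Let $u$ be the node at which $M$ is attached. Since $\ell(M)\le\ell(L)$, we have $e(M)\le e(L)+|L\setminus M|$. Hence
$$w(M,u)+\sum_y\sigma(B_y)=e(M)\le30r,\tag{4}$$
where $y$ ranges over the top of $M$. The claim applies to each $B_y$, by the minimality of $D$.

Let $C$ be the set of instances in the top of $M$. Let $O\subseteq C$ consist of the instances that form a branch $B_y$ on their own, and put $F=C\setminus O$. The instances of $O$ are unmatched and have degree greater than 1, and $\sigma(O)\le30r$. Every other node of the top contributes at least $\delta/2$ to (4), so $|F|\le30000r$.

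Let $M_1,M_2,\dots$ be the lobes inside $M$ that are attached at nodes of its top. Put $\beta=31000r$. Within $U$, the neighbors of $O$ lie in $C\cup u$. Substituting (3) into (4) for the nodes in $F$ therefore gives
$$\sigma(O)+w(O,U\setminus O)+\sum_j e(M_j)\le30r+|F|\le\beta.\tag{5}$$
All terms on the left are non-negative.

### A.4 The case $|C|\le2000\beta$

Call $M_j$ *rich* if $e(M_j)>20\,r(M_j)$, and note that $r(M_j)\ge r$. At most one $M_j$ is rich, since two would give $e(M)>40r-4>30r$ by (3) and (4).

No $M_j$ is good, so those that are not rich satisfy $|M_j|<2e(M_j)$. By (5), their total cardinality is at most $2\beta$.

Let $M'$ be the rich lobe, or the empty set if there is none. Then $L\setminus M'$ is connected, and
$$z:=|L\setminus M'|\le10r+2002\beta\le10^8r.$$

*If there is no rich lobe*, put $X=L$. Since $L$ is good, $\ell(X)\le3|X|/4\le a(|X|)$ by (1). So $U'=U\setminus X$ is a solution.

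*If there is a rich lobe*, let $y$ be the node at which it is attached. Put $X=L\setminus(M'\cup y)$ and $r'=r(M')$. The minimality of $M$ gives $z\ge10r$. Every edge of $G[U]$ that meets $X$ meets $L$ but not $M'$. Consequently,
$$0\le2\ell(X)\le2\ell(L)-2\ell(M')=z+e(L)-e(M')<z-20(r'-r).$$
Thus $\ell(X)<z/2$ and $1+r'\le2r+z/20\le z/4$.

The set $U\setminus X$ is the union of the connected sets $U\setminus L$ and $M'\cup y$. Take the reference path between a closest pair of their instances. Its interior $I$ avoids both sets and has at most $r'-1$ instances. So $U'=(U\setminus X)\cup I$ is connected and has $m-t$ instances, where
$$m/2\ge t=z-|y|-|I|\ge z-1-r'\ge3z/4.$$
By non-negativity, $w(U')\ge m/2-\ell(X)$. By (1), $a(t)\ge9z/16>\ell(X)$. Hence $U'$ is a solution.

In both situations, $D\setminus X$ consists of $D\setminus L$ and possibly $M'\cup y$, so property 2 holds. Also, $|U\triangle U'|\le2z\le2\cdot10^8r$. Irreducibility therefore forces $r\ge3$.

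Walk around a spanning tree of $L\setminus M'$, and let $Q$ contain every $(r-2)$th instance of the walk, starting with the first. Then $|Q|\le2z/(r-2)+1\le c$ and $X\subseteq\mathrm{Ball}(Q,r-2)$. Since $Q\subseteq L$, this set has distance at least 2 from $A$. This is property 3.

### A.5 The case $|C|>2000\beta$

Put $b=|C|$. We first construct a small connected dominating set of $G[C]$, using greedy domination and the standard connecting step (Duchet and Meyniel 1982). All ties are broken by index.

An instance of $O$ with fewer than 125 neighbors in $O$ has weight more than $1/2$ to $U\setminus O$. By (5), there are at most $2\beta$ such instances. So all but $3\beta$ instances of $C$ have at least 125 neighbors in $C$.

For $\lceil b/25\rceil$ rounds, select an instance of $C$ that dominates the largest number of instances not yet dominated. If $q$ instances remain, averaging shows that the next selection dominates at least $125(q-3\beta)/b$ of them. At the end, at most $3\beta+b\exp(-5)$ remain. Add these, the set $F$, and one neighbor of $u$ in $C$. The result dominates $C$ and has at most $0.047b+5\beta\le b/20$ instances.

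While this set is disconnected, two of its components are within distance 3 in the connected graph $G[C]$. Join them with at most two more instances. We obtain a connected dominating set $R$ with $|R|\le0.15b$.

Put $X=C\setminus R\subseteq O$ and $x=|X|\ge0.85b$. Deleting any subset of $X$ leaves $U$ connected, because $R$ is connected, dominates $C$, contains $F$, and has an edge to $u$.

We have $w(X,O\setminus X)\le\deg(O\setminus X)\le|R|+\sigma(O)$. Together with (5), this gives
$$2w(X)=\deg(X)-w(X,O\setminus X)-w(X,U\setminus O)\ge x-|R|-\beta\ge0.8x.$$
For a uniformly random $t$-element subset $S$ of $X$, we have $\ell(S)=t+\sigma(S)-w(S)$, and so
$$\mathbb E\,\ell(S)\le t+\frac{30rt}{x}-0.4\,\frac{t(t-1)}{x-1}.$$
On the other hand, $x\le m/2$ implies
$$a(t)\ge t-0.25\,\frac{t(t-1)}{x-1}.$$
So for every $t$ with $200r+1\le t\le x$, some $t$-element set $S\subseteq X$ leaves a solution $U\setminus S$. This range is non-empty, since $x\ge1700\beta$.

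Taking $t=200r+1$ and using irreducibility shows that $r\ge3$. Taking $t=x$ shows that $U\setminus X$ is a solution. The sets $M\setminus X$ and $D\setminus X$ are connected, so property 2 holds with $I=\emptyset$.

Finally, $Q=M\setminus X$ is a component of both $U\setminus X$ and $(D\cup v)\setminus X$ once $u$ is deleted. The set $\mathrm{Ball}(Q,1)$ contains $X$ and has distance at least $r-1\ge2$ from $A$. This is property 3.

### A.6 The family $\mathcal X(T)$

It remains to generate $X$ from $T=D\cup v$ without knowing $U$. Every lobe contained in $D$ is a part of $T$.

For Sect. A.4, include all sets $L$ and $L\setminus(M'\cup y)$, where $L$ and $M'$ are parts of $T$ and $|y|\le2$.

The set $X$ of Sect. A.5 is computed in polynomial time from $G$, $M$, $u$, and the matching inside $M$. No matching edge leaves $M$. Hence the matching inside $M$ is an initial segment of the greedy matching obtained by scanning all edges of $G[M]$ in the same order. That order does not depend on the rescaling. Include the result of the construction, whenever it is defined, for every $u$ of at most two instances, every component $M$ of $G[T\setminus u]$, and every initial segment. There are polynomially many choices. ∎

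## Appendix B: Proof of Lemma 4

Rescale as in Sect. 4.1 and work in $G[U]$, without contraction. Choose an instance $z$ with $\sigma(\{z\})\ge0$. A *piece* is a lobe or branch that avoids $z$. A piece $X$ is *removable* if $\ell(X)\le a(|X|)$, in which case $U\setminus X$ is a solution. Otherwise, $\ell(X)>(|X|+1)/2$ by (1).

Let $B$ be a branch avoiding $z$ whose lobes $L_i$ at the head are not removable. Non-adjacent pairs have non-positive weight, so
$$w(B)\ge\sum_i\ell(L_i)\ge\frac{|B|-1}{2}.\tag{6}$$
If $B$ is not removable either, then $\sigma(B)=w(B)+\ell(B)-|B|>0$.

If no piece were removable, every lobe at $z$ would be a disjoint union of such branches. This would give $\sigma(U)>0$, a contradiction. So there is an inclusion-minimal removable piece $R$.

Note that a proper subset $Y\subset U$ with $w(Y)\ge(|Y|-1)/2$ is dense. If $R$ is a branch, it is therefore a solution by (6), and we are done.

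Otherwise, $R$ is a lobe at some instance $v$, partitioned into smaller branches. By minimality, $\sigma(R)>0$. In particular $R\ne U\setminus\{z\}$, so $R\cup\{v\}\ne U$. From $w(R)+\ell(R)>|R|$ we obtain
$$w(R)>|R|/2\qquad\text{or}\qquad w(R\cup\{v\})\ge\ell(R)>|R|/2.$$
Hence $R$ or $R\cup\{v\}$ is a smaller solution, and together with $U\setminus R$ it covers $U$. ∎

## Appendix C: Proof of Theorem 3

To *forbid* a pair means to give it weight $-|V|^2$, overriding any other assignment. No solution contains a forbidden pair. Unspecified entries are zero.

### C.1 Statement 1

We may assume $\varepsilon<1$. By the sparsification lemma (Impagliazzo et al. 2001), a $k$-CNF formula on $n$ variables can be written, in time $2^{\varepsilon n/4}\cdot$poly, as a disjunction of at most $2^{\varepsilon n/4}$ such formulas with $O(n)$ clauses each. Consider one of them, with $n$ large.

Split the variables into two halves. Split the clauses into $q=O(n/\log n)$ groups of at most $\lceil\log n\rceil$ clauses. Layer $A_i$ has one instance for each assignment to the first-half variables occurring in group $i$. Layer $B_i$ is defined likewise for the second half. Each layer has size $n^{O(k)}$. Forbid any two assignments that disagree on a variable. Also forbid each pair in $A_i\times B_i$ that falsifies a clause of group $i$.

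Let $K$ and $K'$ be unit-weight cliques of size $h=\lceil n/\sqrt{\log n}\rceil$. Let $m$ be maximal with $\theta\binom m2\le h(h-1)$, and put
$$p=m-2h-2q=h\bigl(\sqrt{2/\theta}-2\bigr)-o(h).\tag{7}$$
Using $p$ new instances $x_1,\dots,x_p$, form the sequence
$$K,\ A_1,\dots,A_q,\ \{x_1\},\dots,\{x_p\},\ B_q,\dots,B_1,\ K'.$$
Join consecutive members completely, with equal positive weights whose total is 1.

A satisfying assignment selects one instance per layer. With the cliques and the $x_i$, these form a solution of cardinality $m$. Conversely, a solution meeting both cliques meets every layer and avoids forbidden pairs, so it yields a satisfying assignment.

Suppose the formula is unsatisfiable. Then every solution contains $j\le h$ clique instances, all from one clique. If it meets both an $A$-layer and a $B$-layer, it contains every $x_i$. Hence
$$\theta\binom{j+p}{2}\le\binom j2+1,\qquad\text{so}\qquad p\le h\bigl(1/\sqrt\theta-1\bigr)+O(1).$$
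This contradicts (7), because $(\sqrt2-1)/\sqrt\theta\ge(\sqrt2-1)\sqrt6>1$.

So a solution is determined by one half of the variables, an assignment to that half, a set of layers, and a subset of the $2h+p$ other instances. Thus $N\le N_0:=2^{\lceil n/2\rceil+1+q+2h+p}=2^{n/2+o(n)}$.

Run the assumed algorithm for the time it is allowed on $N_0$ solutions. The formula is satisfiable exactly if the algorithm exceeds this time or outputs a solution meeting both cliques. This decides $k$-SAT in time $2^{(1-\varepsilon/4)n+o(n)}$ for every $k$, contradicting SETH.

### C.2 Statement 2

Let $k=2h$, with $h$ a large constant. By copying nodes, shifting weights and binary search, it suffices to solve the following problem. Given a complete $k$-partite graph with $n$ nodes per class and non-negative, polynomially bounded edge costs, decide whether some $k$-clique has cost at most τ.

Declare $h$ classes left and $h$ classes right. Let $m$ be maximal with $\theta\binom m2\le h(h-1)-1$. Then $m=h\sqrt{2/\theta}+O(1)$. Since $\theta<1/2$, we have $p=m-2h\ge1$ for large $h$.

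Add a path of $p$ instances. Join its first instance to all of one left class and its last instance to all of one right class. Give each new edge weight $\eta=1/(4S)$, where $S$ is the sum of τ, all costs, and the number of new edges. Define α by
$$\alpha h(h-1)+\eta(p+1)-\eta\tau=\theta\binom m2 .$$
Then $1-O(1/h)\le\alpha<1$.

Forbid pairs within a class. Give the other pairs on the same side weight $\alpha-\eta\cdot\text{cost}$, which is positive. Give pairs on opposite sides weight $-\eta\cdot\text{cost}$.

A solution meeting both sides contains the whole path. If it meets every class, it encodes a $k$-clique. By the choice of α, the path together with a $k$-clique is a solution exactly when the cost is at most τ.

Suppose instead that a solution meets both sides but misses $t\ge1$ classes. It has $m-t$ instances and at most $h(h-1)-t(h-t)$ same-side pairs. Therefore
$$\theta\binom m2-\theta mt\le\theta\binom{m-t}{2}\le\theta\binom m2+\frac12-\alpha t(h-t).$$
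This gives $\alpha(h-t)\le\theta m+1/2$. For large $h$, it follows that $t\ge\gamma h$, where $\gamma=(1-\sqrt{2\theta})/2>0$. Solutions that avoid a side also miss at least $\gamma h$ classes. So only $O(n^{k-\gamma h})$ solutions fail to meet every class.

The matrix has encoding length $O(n^3)$. An algorithm whose delay has degree $d$ would thus find a suitable clique, or terminate, in time $O(n^{k-\gamma h+3d+3})$. Choosing $h$ with $\gamma h>3d+4$ contradicts the hypothesis. ∎
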